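\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\FC{\mathcal{F}}
\def\GC{\mathcal{G}}
\def\PC{\mathcal{P}}
\def\al{\alpha}
\def\be{\beta}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ka{\varkappa}
\def\Ga{\Gamma}
\def\De{\Delta}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Fractional McKean-Vlasov and Boltzmann equations as limits of aged particle systems, and related games on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive nonlinear equations with the Caputo-Dzherbashyan time derivative from interacting particles on a compact Riemannian manifold. The particles wake up according to independent discrete renewal clocks with power-law waiting times of index $\be\in(0,1)$, started in the remote past. Only particles that are awake simultaneously interact, through a Lipschitz pair force. When the time step tends to zero and the number of particles that ever wake up tends to infinity, we find all limits of the space-time distribution of the awake particles. For $\be>1/2$ the limit solves the fractional McKean-Vlasov equation. For $\be\le1/2$ this equation arises above an explicit threshold for the size of the population, a fractional Boltzmann equation arises at the threshold, and the interaction disappears below it. In the first two regimes, for compact control sets and continuous optimal feedbacks, the related forward-backward system is solvable on any time interval, and each solution yields approximate Nash equilibria of the finite game.
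\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 35R11, 60K35, 60K05, 91A16
\smallskip\par\noindent
{\bf Key words}: fractional McKean-Vlasov equation, fractional Boltzmann equation, fractional forward-backward systems on manifolds, aged renewal processes, law of large numbers, approximate Nash equilibria

\section{Introduction}

We derive fractional McKean-Vlasov equations from a system of interacting particles, and the related forward-backward systems from a game with finitely many players. Kolokoltsov and Troeva \cite{KT21} built a well-posedness theory for such equations and systems, in particular on compact manifolds. Their Hamilton-Jacobi-Bellman (HJB) equation has a known microscopic origin \cite{KV14}. Their McKean-Vlasov equation, on the other hand, is obtained from the classical one by exchanging the time derivative. So it is natural to ask whose distribution this equation describes, and which game is solved by the coupled system.

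We shall deal with the problems
\begin{equation}\label{main}
D^\be_{0+*}g=\De g-\dv(vg)+Q_\ka(g),\qquad g(0)=Y,\quad t\in[0,T].
\end{equation}
Here $\De$ is the Laplace-Beltrami operator on a compact Riemannian manifold $M$ without boundary, $v(t,x)$ is a continuous vector field, $Y$ is a probability measure, and $D^\be_{0+*}$ is the Caputo-Dzherbashyan (CD) derivative of order $\be\in(0,1)$. The nonlinearity is built from a Lipschitz pair force $K(x,y)\in T_xM$ and a parameter $\ka\in[0,\infty]$. The McKean-Vlasov equation corresponds to
\[
Q_0(g)=-\dv\Big(g\int_M K(\cdot,y)\,g(dy)\Big).
\]
For $0<\ka<\infty$, $Q_\ka$ is the collision operator of Boltzmann type
\begin{equation}\label{boltz}
(Q_\ka(g),\phi)=\frac1\ka\iint\E[\phi(x')-\phi(x)]\,g(dx)g(dy),
\end{equation}
where $(x',y')$ is the result of running the two-body dynamics from $(x,y)$ for an explicit random time with mean $\ka$. Finally, $Q_\infty=0$.

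The obvious candidate for $g$ is the law of the position of a continuous time random walk (CTRW). It does not work, because in a time-dependent field this law solves a different equation \cite{HPGH,HLS}, and a mean field depends on time. In our model each of $N$ particles has its own renewal clock on a time grid of step $h$, with power-law waiting times of index $\be$. The clocks were started at time $-a$. A particle moves only when its clock wakes it up, and then it feels only the other awake particles. The number of particles that wake up at least once in $[0,T]$ is of order
\[
\nu\sim Na^{\be-1}/\Ga(\be).
\]
Let $h\to0$, $a\to\infty$ and $\nu\to\infty$, with no other relation between these parameters. The outcome is decided by one number $\ka_N$, which satisfies
\begin{equation}\label{kappaas}
\ka_N\asymp\frac1\nu\quad(\be>\tfrac12),\qquad
\ka_N\asymp\frac{\log(1/h)}{\nu}\quad(\be=\tfrac12),\qquad
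\ka_N\asymp\frac{h^{2\be-1}}{\nu}\quad(\be<\tfrac12).
\end{equation}
Our main result, Theorem \ref{thmain}, states that if $\ka_N\to\ka$, then the space-time distribution of the \emph{awake} particles converges to the solution of \eqref{main}. The condition $\ka_N\to0$ is necessary and sufficient for the McKean-Vlasov limit to hold for all data. It is automatic if $\be>1/2$, and it can hold even when nobody is awake at a typical moment. We prove convergence only, without rates.

For $\ka<\infty$ we then let the particles control their drifts. This leads to the system
\begin{equation}\label{FB}
\left\{
\begin{aligned}
&D^\be_{0+*}g=\De g-\dv\big(b(x,\hat\al(x,\nabla f))\,g\big)+Q_\ka(g),&&g(0)=Y,\\
&D^\be_{T-*}f=\De f+H(x,\nabla f)+\int_M R_\ka(K\cdot\nabla f+c)(x,y)\,g(t,dy),&&f(T)=Z.
\end{aligned}
\right.
\end{equation}
Here $\hat\al$ is a continuous maximiser in the Hamiltonian $H$ over a compact control set, $c$ is a pair reward, and $R_\ka$ is an average along the two-body dynamics, $R_0$ being the identity. We show that \eqref{FB} has a solution for every $T$, and that every solution gives approximate Nash equilibria.

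\begin{remark}
We write the transport term in the conservative form, while \cite{KT21} uses the non-divergence form. The two agree for divergence-free drifts. The signs in the backward equation correspond to the convention that the right CD derivative $D^\be_{T-*}$ becomes $-d/dt$ at $\be=1$.
\end{remark}

The paper is organised as follows. Sections \ref{secren} and \ref{secmild} contain preliminary material on renewal sequences and on equation \eqref{main}. In Section \ref{secmodel} we define the particle system. In Section \ref{secpred} we introduce our main tool, the measure obtained by predicting, a short time in advance, which particles will be awake. In Section \ref{seclim} we obtain the three limits. Sections \ref{secFB} and \ref{secgame} are devoted to system \eqref{FB} and to the game.

The closest precursor of our interpretation of $g$ is the observation of Henry, Langlands and Straka \cite{HLS} that the linear equation with a prescribed force can be read as an equation for the flux of jumping particles. The splitting of an aged population into a sleeping majority and a mobile minority is known from \cite{SBM}. Contacts between simultaneously active agents are used in models of temporal networks \cite{HMLJ}. The role of the index $1/2$ for intersections of renewal sets is classical, see e.g. \cite{AB}. Other mean-field models with heavy-tailed waiting times lead to other equations. In \cite{KT22} the limit is a kinetic evolution run at a common random time, and the fractional equation is a linear one for functionals of the measure. The games in \cite{CD,TC} use the Fokker-Planck equation for the positions of all agents. Mean-field control of subdiffusions is studied in \cite{ZC,FM}; the large-population result of \cite{FM} concerns linear-quadratic teams coupled through the average of all agents. We know of no earlier derivation of \eqref{main} or \eqref{FB} from interacting particles.

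\section{Preliminaries on renewal sequences}\label{secren}

Let $\eta_k$, $k\ge0$, be the indicators of the epochs of a renewal process with $\eta_0=1$. We assume that its waiting time $W\in\{1,2,\dots\}$ satisfies
\begin{equation}\label{tail}
p_k=\P(W=k)\sim\frac{\be}{\Ga(1-\be)}k^{-1-\be}.
\end{equation}
Then $q_k=\P(W>k)\sim k^{-\be}/\Ga(1-\be)$. Put $u_k=\P(\eta_k=1)$, with $u_k=0$ for $k<0$. The strong renewal theorem (Theorem B of \cite{Do}) states that $u_k\sim\sin(\pi\be)/(\pi kq_k)$ if $W$ is aperiodic, $q_k$ is regularly varying of index $-\be$, and $kp_k/q_k$ is bounded. Hence
\begin{equation}\label{SRT}
u_k\sim k^{\be-1}/\Ga(\be).
\end{equation}
We write
\[
U(x)=\sum_{k\le x}u_k,\qquad V(x)=\sum_{k\le x}u_k^2 .
\]
Thus $U(x)\asymp x^\be$ for $x\ge1$. Moreover, $V(\infty)<\infty$ if $\be<1/2$, $V(x)\sim\pi^{-1}\log x$ if $\be=1/2$, and $V(x)\asymp x^{2\be-1}$ if $\be>1/2$. With an independent copy $\eta'$ of $\eta$, let $G_w=\sum_{k=0}^w\eta_k\eta_k'$, so that $\E G_w=V(w)$.

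\begin{lemma}\label{lemren}
(i) $\P(\eta_k=0\text{ for all }w<k\le w+x)\le U(w)/U(x)$.

(ii) If $1\le d<\ell$, then $\P(\eta_\ell=1\mid\eta_k,\,k<\ell-d)\le Cd^{\be-1}$.

(iii) Let $w\ge1$, $w/d\to0$ and $d/\ell\to0$. Under $\P(\cdot\mid\eta_\ell=1)$, consider the conditional law of $(\eta_{\ell-k})_{0\le k\le w}$ given $(\eta_k)_{k<\ell-d}$. Its total variation distance from the unconditioned law of $(\eta_k)_{0\le k\le w}$ tends to zero in mean.

(iv) If $\be<1/2$, then $G_\infty$ is geometric on $\{1,2,\dots\}$ with mean $V(\infty)$. If $\be=1/2$, then $G_w/V(w)$ converges in law to a standard exponential variable as $w\to\infty$.
\end{lemma}

\begin{proof}
(i) Decomposing at the last renewal gives $1=\sum_{k\le x}u_kq_{x-k}\ge q_xU(x)$. The probability in question equals $\sum_{k\le w}u_kq_{w+x-k}\le U(w)q_x$.

(ii) If the last renewal before $\ell-d$ is $\ell-d-y$, the probability equals $\sum_{s=0}^du_{d-s}\,p_{y+s}/q_{y-1}$. The weights $p_{y+s}/q_{y-1}$ have sum at most one, and they are bounded by $C/d$ for $s>d/2$. So the probability is at most $\max_{k\ge d/2}u_k+CU(d)/d$.

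(iii) We first show that
\begin{equation}\label{bridge}
\big\|\mathrm{Law}\big((\eta_{\ell-k})_{k\le w}\mid\eta_\ell=1\big)-\mathrm{Law}\big((\eta_k)_{k\le w}\big)\big\|\to0\quad\text{as }w/\ell\to0 .
\end{equation}
Given $\eta_\ell=1$, the sequence on $[0,\ell]$ (a bridge of length $\ell$) is invariant under time reversal. So we may consider $(\eta_k)_{k\le w}$ in both terms. Let $\rho$ be the first renewal after $w$. On the history up to $\rho$, the conditioned law has density $u_{\ell-\rho}/u_\ell$ with respect to $\P$. By (i), $\rho/\ell\to0$ in probability. By \eqref{SRT} the density tends to one in probability, and hence in mean. This proves \eqref{bridge}.

Now condition on $\eta_\ell=1$ and let $\ell-\lambda$ be the first renewal in $[\ell-d,\ell]$. Given $\lambda$ and $(\eta_k)_{k<\ell-d}$, the sequence on $[\ell-\lambda,\ell]$ is a bridge of length $\lambda$. So \eqref{bridge} applies on the event $\lambda>\lambda_0=\lfloor\sqrt{wd}\rfloor$. The opposite event means that the reversed sequence has no renewal in $(\lambda_0,d]$. By (i) and by \eqref{bridge} with $d$ in place of $w$, its probability is at most $U(\lambda_0)/U(d-\lambda_0)+o(1)\to0$.

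(iv) The common renewals of $\eta$ and $\eta'$ form a renewal process with the renewal sequence $u_k^2$. For $\be<1/2$ it terminates, which gives the first claim. The second claim is a case of the Darling-Kac theorem. Indeed, $\E\binom{G_w-1}{r}$ lies between $(V(w/r)-1)^r$ and $V(w)^r$, so the $r$th moment of $G_w/V(w)$ tends to $r!$.
\end{proof}

\section{Preliminaries on the limiting equations}\label{secmild}

Let $\Phi_s$ be the flow on $M\times M$ of the two-body system
\[
\dot x=K(x,y),\qquad\dot y=K(y,x).
\]
The values $0<\ka<\infty$ will occur only for $\be\le1/2$. For them we define the collision time $\Sigma$ as $\ka G_\infty/V(\infty)$ if $\be<1/2$, and as an exponential variable with mean $\ka$ if $\be=1/2$. For $F\in C(M\times M)$ put
\[
R_0F=F,\qquad R_\ka F=\frac1\ka\,\E\int_0^\Sigma F\circ\Phi_s\,ds,\qquad R_\infty F=0 .
\]
These operators are contractions in $C(M\times M)$. Writing $K\cdot\nabla\phi$ for the function $K(x,y)\cdot\nabla\phi(x)$, we define
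\[
(Q_\ka(g),\phi)=(g\otimes g,R_\ka(K\cdot\nabla\phi)).
\]
Since $K\cdot\nabla\phi$ is the derivative of $\phi(x)$ along the flow, for $0<\ka<\infty$ this is \eqref{boltz} with $(x',y')=\Phi_\Sigma(x,y)$.

Let $\PC(M)$ be the compact space of probability measures on $M$ with the weak topology. For a measure $\mu$, a curve of measures $g$ and a smooth function $\phi$ put
\[
\GC_t(\mu,\phi)=(\mu,\De\phi+v(t)\cdot\nabla\phi)+(Q_\ka(\mu),\phi),
\]
\[
I_\phi[g](t)=(Y,\phi)+\int_0^t\frac{(t-s)^{\be-1}}{\Ga(\be)}\,\GC_s(g(s),\phi)\,ds .
\]
We call $(g(t),\phi)-I_\phi[g](t)$ the \emph{residual} of $g$. A \emph{solution} of \eqref{main} is a curve $g\in C([0,T],\PC(M))$ whose residual vanishes for all smooth $\phi$.

The heat semigroup $S_t=e^{t\De}$ is strongly continuous in $C(M)$ and in $C^1(M)$, and $\|S_t\|_{C\to C^1}\le C(1+t^{-1/2})$. Let $E_\be$ be the Mittag-Leffler function and $P_t=\be t^{\be-1}E_\be'(t^\be\De)$. Zolotarev's formula gives
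\begin{equation}\label{smooth}
\|P_t\|_{C(M)\to C^1(M)}\le Ct^{\be/2-1},\qquad0<t\le T,
\end{equation}
see Theorem 9.1 and the proof of Theorem 4.2 in \cite{KT21}. We fix an orthonormal basis of eigenfunctions of $\De$. Its linear span is dense in $C(M)$ and in $C^2(M)$.

\begin{lemma}\label{lemstab}
(i) Problem \eqref{main} has at most one solution.

(ii) Let $g_j:[0,T]\to\PC(M)$ be measurable curves whose residuals tend to zero in $L_1(0,T)$ for each basis function $\phi$. Then \eqref{main} has a solution $g$, and for these $\phi$ we have $I_\phi[g_j](t)\to(g(t),\phi)$ uniformly in $t$.
\end{lemma}

\begin{proof}
(i) Solving the scalar Volterra equation for each eigenfunction, we see that every solution is a mild one:
\[
(g(t),\phi)=(Y,E_\be(t^\be\De)\phi)+\int_0^t\big[(g(s),v(s)\cdot\nabla P_{t-s}\phi)+(Q_\ka(g(s)),P_{t-s}\phi)\big]ds
\]
for $\phi$ in the span of the basis. By \eqref{smooth}, the total variation distance $y(t)$ between two solutions satisfies $y(t)\le C\int_0^t(t-s)^{\be/2-1}y(s)\,ds$. As $y$ is bounded, iteration gives $y=0$.

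(ii) For fixed $\phi$ the functions $I_\phi[g_j]$ are uniformly H\"older continuous of order $\be$. Any subsequence has a further subsequence along which, for all basis functions, $I_\phi[g_j]$ converges uniformly to some $r_\phi$ and the residuals tend to zero almost everywhere. By compactness of $\PC(M)$, for almost all $t$ the measures $g_j(t)$ converge to a measure $g(t)$ with $(g(t),\phi)=r_\phi(t)$. Since the $r_\phi$ are continuous, $g$ extends to a continuous curve. By dominated convergence it is a solution. By (i) it does not depend on the subsequence.
\end{proof}

\section{Interacting particles with aged clocks}\label{secmodel}

We divide $[0,T]$ into $n$ \emph{ticks} of length $h=T/n$ and put $\tau=h^\be$, which is the usual CTRW scaling. Let $\eta^1,\dots,\eta^N$ be independent copies of $\eta$, and let $A$ be a positive integer, so that the age of the clocks is $a=Ah$. Particle $i$ is \emph{awake} at tick $k$ if $\xi^i_k=\eta^i_{A+k}$ equals one. The parameters of the model are
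\begin{equation}\label{param}
m=Nu_A,\qquad\nu=\frac{m\tau}{h},\qquad\ka_N=\frac{\tau V(n)}{m}=\frac{h^{2\be-1}V(n)}{\nu}.
\end{equation}
Here $m$ is the mean number of particles awake at tick $0$. The asymptotics of $V$ give \eqref{kappaas}.

The initial positions $X^i_0$ are independent with the law $Y$, and independent of the clocks. During tick $k\in\{0,\dots,n-1\}$ particle $i$ follows a path $X^i_k(s)$, $s\in[0,\tau]$, from $X^i_k$ to $X^i_{k+1}$. We call $s$ the inner time. The sleeping particles do not move. The awake ones are driven by independent Brownian motions with generator $\De$ and have the drifts
\begin{equation}\label{drift}
v(kh,X^i_k(s))+\frac1m\sum_{j\ne i}\xi^j_kK(X^i_k(s),X^j_k(s))+e^i_k(s).
\end{equation}
The term $e^i_k$ is a small external force. It is needed only in Section \ref{secgame}, and can be set to zero on a first reading. Given the clocks, the drifts are bounded, so the process is defined in law by Girsanov's theorem.

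Let $\FC_k$ be the history before tick $k$. It includes the positions $X^i_k$, the past of the source of the external forces, and the values $\xi^i_l$ for $l<k$.

\medskip
Conditions (A):

(i) The waiting times satisfy \eqref{tail}, $v$ is continuous, $K$ is Lipschitz, and $Y\in\PC(M)$.

(ii) The parameters $(N,n,A)$ run through a sequence such that
\[
n\to\infty,\qquad A/n\to\infty,\qquad\nu\to\infty,\qquad\ka_N\to\ka\in[0,\infty].
\]

(iii) The external forces do not anticipate the Brownian motions or the clocks. In particular, the conditional law of the clocks given $\FC_k$ is their conditional law given their own past. Moreover, $|e^i_k(s)|\le\epsilon_k$ with non-random numbers $\epsilon_k$ such that $h\sum_k\epsilon_k\le\nu^{-1/2}$. If $\ka=\infty$, these forces vanish.
\medskip

By \eqref{SRT} and (ii), $u_{A+k}/u_A\to1$ uniformly in $0\le k\le2n$. In this range of ticks we therefore have
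\begin{equation}\label{palm}
\P(\xi^i_k=1)\sim u_A,\qquad\P(\xi^i_k=1\mid\xi^i_l=1)\le Cu_{|k-l|}.
\end{equation}
Let $L^i=\sum_{k=0}^{n-1}\xi^i_k$. The renewal property at the first waking tick gives
\[
\sum_{k=0}^{n-1}u_{A+k}\le\P(L^i\ge1)\,U(n)\le\sum_{k=0}^{2n-1}u_{A+k},
\]
so that
\begin{equation}\label{wake}
\P(L^i\ge1)\asymp\nu/N\to0 .
\end{equation}
This explains the meaning of $\nu$.

The awake particles and the awake pairs are described by the random measures
\[
(\mu_k,\phi)=\frac1{m\tau}\sum_i\xi^i_k\int_0^\tau\phi(X^i_k(s))\,ds,
\]
\[
(\mu^{(2)}_k,F)=\frac1{m^2\tau}\sum_{i\ne j}\xi^i_k\xi^j_k\int_0^\tau F(X^i_k(s),X^j_k(s))\,ds .
\]
Their mean masses are bounded. Conditions (A) allow $m\to0$, in which case $\mu_k=0$ for most $k$. So these measures can converge only after averaging in time, and $\mu^{(2)}_k$ need not be close to $\mu_k\otimes\mu_k$.

\section{Predicted measures}\label{secpred}

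In this section we assume (A) with $\ka<\infty$. If $K=0$, the statements about pairs are not needed, and the remaining statements hold for $\ka=\infty$ as well, with the same proofs.

Put
\[
\de=\max(\nu^{-1/2},1/\log n),\qquad d=\lceil\de n\rceil,\qquad w=\lceil\de^2n\rceil .
\]
Then $\de\to0$ and
\begin{equation}\label{scales}
\frac{d^{\be-1}}{m}\le C\frac{\de^{\be-1}}{\nu}\le C\de,\qquad\tau U(d)\le C\de^\be,\qquad\frac\tau m\big(V(n)-V(w)\big)\to0 .
\end{equation}
The last relation holds because $\ka_N\to0$ for $\be>1/2$, while $V(w)/V(n)\to1$ for $\be\le1/2$.

For $d\le k<n$ we define the \emph{predicted measure} $\ga_k$ by
\[
(\ga_k,\phi)=\frac1m\sum_i\pi^i_k\,\phi(X^i_{k-d}),\qquad\pi^i_k=\P(\xi^i_k=1\mid\FC_{k-d}),
\]
and for $k<d$ we put $\ga_k=Y$. The weight $\pi^i_k$ depends only on the $i$th clock. By Lemma \ref{lemren}(ii),
\begin{equation}\label{pisq}
\frac1{m^2}\sum_i\E(\pi^i_k)^2\le C\frac{d^{\be-1}}{m}\le C\de .
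\end{equation}
In particular $(\ga_k,1)\to1$ in mean square, uniformly in $k$.

We embed $M$ isometrically in a Euclidean space. For continuous functions $\psi$ on $[0,T]\times M$ and $F$ on $[0,T]\times M^2$ we write $\psi_l$ and $F_l$ for their values at time $lh$.

The next lemma shows where $R_\ka$ comes from. Two particles that are awake together have, in general, already met in the recent past.

\begin{lemma}\label{lempair}
For any continuous $F$ there are numbers $\rho_l$ with $h\sum_l\rho_l\to0$ such that, for $d\le l<n$ and $i\ne j$,
\begin{equation}\label{one}
\E\Big[\sup_{s\le\tau}|X^i_l(s)-X^i_{l-d}|\ \Big|\ \xi^i_l=1\Big]\le\rho_l,
\end{equation}
\begin{multline}\label{two}
\E\Big|\,\E\Big[\xi^i_l\xi^j_l\,\frac1\tau\int_0^\tau F_l(X^i_l(s),X^j_l(s))\,ds\ \Big|\ \FC_{l-d}\Big]\\
-\pi^i_l\pi^j_l\,R_\ka F_l(X^i_{l-d},X^j_{l-d})\Big|\le u_A^2\rho_l .
\end{multline}
This remains true if $v$ in \eqref{drift} is replaced by arbitrary non-anticipating drifts bounded by a fixed constant.
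\end{lemma}

\begin{proof}
Condition on $\xi^i_l=1$. By \eqref{palm} and \eqref{scales}, the mean inner time that particle $i$ spends awake in the ticks $l-d,\dots,l$ is at most $C\de^\be$. The other clocks are independent of its clock, so the mean of $m^{-1}\sum_{j\ne i}\xi^j_k$ is bounded. It\^o's formula for the coordinate functions and Doob's inequality bound the left side of \eqref{one} by
\[
\rho'_l=C\de^{\be/2}+C\tau\sum_{k\le l}u_{l-k}\epsilon_k .
\]
Since $\tau U(n)\le C$, we have $h\sum_l\rho'_l\le C(\de^{\be/2}+\nu^{-1/2})\to0$.

For \eqref{two}, let $\P_l$ and $\E_l$ denote conditioning on $\xi^i_l=\xi^j_l=1$. The clocks remain independent under $\P_l$. Glue the inner time intervals of the ticks $l-d,\dots,l$ into one interval with the variable $r$, and let $\mathbf X(r)$ be the position of the pair. Let $\theta(r)$ start at zero, grow at rate $1/m$ during those ticks in $[l-w,l]$ at which both particles are awake, and stay constant otherwise. Then
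\[
\mathbf X(r)=\mathbf X(0)+\int_0^r\mathbf K(\mathbf X)\,d\theta+\mathcal E(r),\qquad\mathbf K(x,y)=(K(x,y),K(y,x)).
\]
The remainder $\mathcal E$ contains the Brownian terms, the drifts $v$ and $e$, the forces of third particles, and the mutual force in the ticks from $[l-d,l-w)$. All but the last are estimated as above. By \eqref{palm}, the last has mean size at most $C\tau(V(d)-V(w))/m$. So
\[
\E_l\sup|\mathcal E|\le\rho''_l=C\rho'_l+C\tau(V(n)-V(w))/m,\qquad h\sum_l\rho''_l\to0 .
\]
The final value $\bar\theta$ of $\theta$ satisfies $\E_l\bar\theta\le C\tau V(w)/m\le C$. By Gronwall's lemma,
\[
\sup_r|\mathbf X(r)-\Phi_{\theta(r)}(\mathbf X(0))|\le e^{C\bar\theta}\sup|\mathcal E| .
\]
For any $\lambda,\ep>0$ the right side exceeds $\ep$ with $\P_l$-probability at most $C/\lambda+e^{C\lambda}\rho''_l/\ep$. Since $F$ is uniformly continuous, we may replace the inner time average in \eqref{two}, with an admissible error, by
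\begin{equation}\label{flowav}
\frac1\tau\int_0^\tau F_l\big(\Phi_{((G-1)\tau+s)/m}(X^i_{l-d},X^j_{l-d})\big)\,ds,
\end{equation}
where $G$ is the number of common waking ticks in $[l-w,l]$.

For any bounded variable $\Theta$ we have $\E[\xi^i_l\xi^j_l\Theta\mid\FC_{l-d}]=\pi^i_l\pi^j_l\,\E_l[\Theta\mid\FC_{l-d}]$. Also, $\pi^i_l\pi^j_l/u_{A+l}^2$ is the density of $\P_l$ on $\FC_{l-d}$. So it remains to find the conditional expectation of \eqref{flowav} given $\FC_{l-d}$, up to $o(1)$ in $L_1(\P_l)$. By Lemma \ref{lemren}(iii), applied to both clocks, we may replace $G$ by an independent copy of $G_w$, uniformly in $l$. This gives the function $\E F_l\circ\Phi_{\sigma_N}$ evaluated at $(X^i_{l-d},X^j_{l-d})$, where
\[
\sigma_N=\ka_N\frac{G_w-1+\vartheta}{V(n)}
\]
and $\vartheta$ is an independent uniform variable on $[0,1]$.

If $\ka=0$, then $\E\sigma_N\to0$. If $\ka>0$, then Lemma \ref{lemren}(iv) shows that $\sigma_N$ converges to the law with the density $\P(\Sigma>s)/\ka$. For $\be<1/2$ we use here that $\P(G_\infty=k)=\P(G_\infty\ge k)/V(\infty)$. The functions $s\mapsto F(t,\Phi_s(x,y))$ are uniformly bounded and equicontinuous. Hence in both cases $\E F_l\circ\Phi_{\sigma_N}-R_\ka F_l\to0$ uniformly.
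\end{proof}

The following statement plays the role of the replacement lemma in the theory of hydrodynamic limits \cite{KL}.

\begin{lemma}\label{lemrepl}
For continuous $\psi$ and $F$, the sums
\[
h\sum_{l=0}^{n-1}(\mu_l-\ga_l,\psi_l),\qquad h\sum_{l=0}^{n-1}\big[(\mu^{(2)}_l,F_l)-(\ga_l\otimes\ga_l,R_\ka F_l)\big]
\]
tend to zero in mean.
\end{lemma}

\begin{proof}
Consider the second sum. The ticks $l<d$ contribute $O(\de)$ in mean. For $l\ge d$ put $y_l=(\mu^{(2)}_l,F_l)$ and $\bar y_l=\E[y_l\mid\FC_{l-d}]$. We sum \eqref{two} over $i\ne j$ and add the diagonal terms using \eqref{pisq}. This gives
\[
\E|\bar y_l-(\ga_l\otimes\ga_l,R_\ka F_l)|\le\rho_l+C\de .
\]
It remains to show that $h\sum_l(y_l-\bar y_l)\to0$.

Split the ticks into consecutive blocks $B$ of length $d$, the last one possibly shorter, and put $D_B=\sum_{l\in B}(y_l-\bar y_l)$. Since $y_l$ is $\FC_{l+1}$-measurable, the variables $D_B$ of distinct non-adjacent blocks are orthogonal. So $\E(\sum_BD_B)^2\le3\sum_B\E D_B^2$.

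Let $z_l=(\mu^{(2)}_l,1)$ and $\bar z_l=\E[z_l\mid\FC_{l-d}]$. With all sums taken over one block,
\[
\E\Big(\sum\bar z_l\Big)^2\le2\,\E\sum_{k\le l}\bar z_k\bar z_l=2\,\E\sum_{k\le l}\bar z_kz_l\le2\Big\|\sum\bar z_l\Big\|_2\Big\|\sum z_l\Big\|_2 .
\]
Therefore $\|D_B\|_2\le3\|F\|\,\|\sum_{l\in B}z_l\|_2$. Two pairs of particles have zero, one or two particles in common, so \eqref{palm} gives
\[
\E z_kz_l\le C\big(1+u_{|k-l|}/m+u^2_{|k-l|}/m^2\big).
\]
Consequently
\[
h^2\,\E\Big(\sum_BD_B\Big)^2\le Ch\Big(d+\frac{U(n)}m+\frac{V(n)}{m^2}\Big)\le C\Big(\de+\frac1\nu+\frac{\ka_N}\nu\Big)\to0 .
\]

The first sum is treated in the same way, with \eqref{one} in place of \eqref{two} and with $z_l=(\mu_l,1)$. In this case $\E z_kz_l\le C(1+u_{|k-l|}/m)$.
\end{proof}

The fractional integral appears through an exact identity. For smooth $\phi$ put
\[
\Lambda_l(\phi)=(\mu_l,\De\phi+v(lh)\cdot\nabla\phi)+(\mu^{(2)}_l,K\cdot\nabla\phi).
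\]

\begin{lemma}\label{lemvolt}
For any smooth $\phi$,
\[
\max_{0\le k<n}\E\Big|(\ga_k,\phi)-(Y,\phi)-\tau\sum_{0\le l<k-d}u_{k-l}\Lambda_l(\phi)\Big|\to0 .
\]
\end{lemma}

\begin{proof}
For $k<d$ the expression vanishes. Fix $k\ge d$ and let $\pi^i_{k,l}=\P(\xi^i_k=1\mid\FC_l)$. Particle $i$ moves during tick $l$ only if $\xi^i_l=1$, and then $\pi^i_{k,l+1}=u_{k-l}$. Summation by parts therefore gives
\begin{multline}\label{parts}
\pi^i_k\phi(X^i_{k-d})=\pi^i_{k,0}\phi(X^i_0)+\sum_{0\le l<k-d}(\pi^i_{k,l+1}-\pi^i_{k,l})\phi(X^i_l)\\
+\sum_{0\le l<k-d}u_{k-l}\big(\phi(X^i_{l+1})-\phi(X^i_l)\big).
\end{multline}
We sum over $i$ and divide by $m$.

The first terms on the right are independent. Their contribution has mean $(Y,\phi)u_{A+k}/u_A\to(Y,\phi)$, and its variance is at most $C\de$ by \eqref{pisq} and Jensen's inequality.

The terms of the first sum are martingale differences in $l$. For a fixed $l$ and different $i$ they are conditionally independent given $\FC_l$. So they are all orthogonal, and their contribution has second moment at most $\|\phi\|^2m^{-2}\sum_i\E(\pi^i_k)^2\le C\de$.

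By It\^o's formula the last sum contributes $\tau\sum_lu_{k-l}\Lambda_l(\phi)$, a stochastic integral, and a term containing the external forces. The second moment of the stochastic integral is at most
\[
\frac{C\tau}m\sum_{0\le l<k-d}u^2_{k-l}\le C\frac{d^{\be-1}}m\,\tau U(n)\le C\de .
\]
The mean absolute value of the remaining term is at most
\[
C\tau d^{\be-1}\sum_l\epsilon_l\le C\de^{\be-1}\nu^{-1/2}\le C\de^\be .\qedhere
\]
\end{proof}

\begin{theorem}\label{thpred}
Let conditions (A) hold, with $\ka<\infty$ or $K=0$. Then \eqref{main} has a unique solution $g$, and for any compact set $\mathcal K\subset C(M)$,
\begin{equation}\label{predconv}
\max_{0\le k<n}\E\sup_{\phi\in\mathcal K}|(\ga_k-g(kh),\phi)|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a smooth $\phi$. The means of $|\Lambda_l(\phi)|$ and $|\GC_{lh}(\ga_l,\phi)|$ are bounded uniformly in $l$. For $\ep>0$ let $\chi$ be a continuous function on $\R$ that vanishes for $t\le\ep$, equals $t^{\be-1}/\Ga(\be)$ for $t\ge2\ep$, and lies between $0$ and $t^{\be-1}/\Ga(\be)$ on $[\ep,2\ep]$. By \eqref{SRT}, uniformly in $k$ and $t\in[kh,(k+1)h)$,
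\[
\sum_{l\ge0}\big|\tau u_{k-l}\mathbf 1_{l<k-d}-h\chi(t-lh)\big|\le C\ep^\be+o(1).
\]
So in Lemma \ref{lemvolt} we may use the weights $h\chi(t-lh)$, at the cost $C\ep^\be+o(1)$. Lemma \ref{lemrepl} then allows us to replace $\Lambda_l(\phi)$ by $\GC_{lh}(\ga_l,\phi)$. This step is uniform in $t$, because the functions $\chi(t-\cdot)$ form a compact family.

For $t\in[kh,(k+1)h)$ let $g^N(t)=\ga_k/(\ga_k,1)$, or $g^N(t)=Y$ if $\ga_k=0$. Since $(\ga_k,1)\to1$ in mean square, this normalisation changes $(\ga_k,\phi)$ and $\GC_{kh}(\ga_k,\phi)$ by $o(1)$ in mean, uniformly in $k$. Replacing the sums by integrals and letting $\ep\to0$, we get
\begin{equation}\label{resid}
\sup_{t<T}\E\big|(g^N(t),\phi)-I_\phi[g^N](t)\big|\to0 .
\end{equation}

Hence any subsequence has a further subsequence along which Lemma \ref{lemstab}(ii) applies almost surely. So the solution $g$ exists. Moreover, for each basis function the bounded variable $\sup_t|I_\phi[g^N](t)-(g(t),\phi)|$ tends to zero in probability, and so in mean. Together with \eqref{resid} this proves \eqref{predconv} for a single basis function. The general case follows by approximating $\mathcal K$ by a finite subset of the span of the basis.
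\end{proof}

\begin{remark}\label{remexist}
Conditions (A)(ii) can be met with $\ka=0$ for any $\be$, by taking $A=n^2$ and $N$ large enough. For $\be\le1/2$ they can be met with any $\ka\in(0,\infty)$, by taking $A=n^2$ and $N=\lceil\tau V(n)/(\ka u_A)\rceil$. So Theorem \ref{thpred} shows that \eqref{main} has a unique global solution in $\PC(M)$ whenever $Q_\ka$ is defined.
\end{remark}

\section{Fractional McKean-Vlasov and Boltzmann limits}\label{seclim}

We can now prove the main result.

\begin{theorem}\label{thmain}
Let conditions (A) hold, and let $g$ be the solution of \eqref{main} with $\ka=\lim\ka_N$. Then, for any $\psi\in C([0,T]\times M)$,
\begin{equation}\label{LLN}
\E\Big|\frac1\nu\sum_{i=1}^N\sum_{k=0}^{n-1}\xi^i_k\int_0^\tau\psi(kh,X^i_k(s))\,ds-\int_0^T(g(t),\psi(t))\,dt\Big|\to0 .
\end{equation}
Thus the limit is governed by the fractional McKean-Vlasov equation if $\ka=0$, which is always the case for $\be>1/2$, by the fractional Boltzmann equation if $0<\ka<\infty$, and by the linear equation without interaction if $\ka=\infty$.
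\end{theorem}

\begin{proof}
The random term in \eqref{LLN} equals $h\sum_k(\mu_k,\psi_k)$. If $\ka<\infty$ or $K=0$, the claim follows from Lemma \ref{lemrepl} and Theorem \ref{thpred}.

Let $\ka=\infty$. Say that two particles meet if they have a common waking tick in $[0,n)$. The renewal property at the first such tick gives
\[
\P(\text{particles $1$ and $2$ meet})\,V(n)\le\sum_{k=0}^{2n-1}u^2_{A+k}\le Cnu_A^2 .
\]
So the event $B$ that particle $1$ meets somebody has probability at most $CNnu_A^2/V(n)$. By \eqref{palm}, $\E(L^1)^2\le Cnu_AU(n)$. By the Cauchy-Schwarz inequality, the mean contribution of all particles that meet somebody to $h\sum_k(\mu_k,1)$ is
\[
\frac{hN}m\,\E[L^1\mathbf 1_B]\le C\Big(\frac{mU(n)}{V(n)}\Big)^{1/2}\le C\ka_N^{-1/2}\to0 .
\]
This estimate involves only the clocks, so it holds for the system with $K=0$ as well. Given the clocks, the remaining particles have the same joint law in the two systems. So the claim follows from the case $K=0$.
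\end{proof}

\begin{remark}
The condition $\ka_N\to0$ for the McKean-Vlasov limit is sharp. Let $M$ be the unit circle, $v=0$, $K\equiv1$, and let $Y$ be the point mass at $0$. Then
\[
(g(t),e^{ix})=E_\be\big((\lambda_\ka-1)t^\be\big),\qquad\lambda_0=i,\quad\lambda_\ka=\frac{\E e^{i\Sigma}-1}\ka,\quad\lambda_\infty=0 .
\]
For $\ka>0$ we have $|\lambda_\ka|<1$, so $g$ is not the McKean-Vlasov solution. If $\ka_N\not\to0$, this happens along a subsequence. The condition $\nu\to\infty$ cannot be dropped either. By \eqref{wake}, for bounded $\nu$ the probability that nobody wakes up stays away from zero.
\end{remark}

\begin{remark}
The measure $g(t)$ describes the awake particles only. By \eqref{wake}, the empirical measure of all $N$ particles converges to $Y$ at all times. The large age of the clocks is what makes the first term of \eqref{parts} contribute the constant $(Y,\phi)$, and so it is responsible for the CD form of the derivative.
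\end{remark}

The drifts singled out in \cite{KT21} as typical depend nonlinearly on integrals of $g$. They are also covered, provided that many particles are awake at each tick.

\begin{theorem}\label{thnonlin}
Let conditions (A) hold with $K=0$ and $e=0$, and let $m\to\infty$. Let $\varphi\in C(M,\R^p)$, and let $v(t,x,z)\in T_xM$ be bounded, continuous and uniformly Lipschitz in $z\in\R^p$. Replace the drift \eqref{drift} by $v(kh,X^i_k(s),\zeta_k)$, where $\zeta_k=m^{-1}\sum_j\xi^j_k\varphi(X^j_k)$. Then \eqref{LLN} holds with the unique solution of
\[
D^\be_{0+*}g=\De g-\dv\big(v(t,x,(g(t),\varphi))\,g\big),\qquad g(0)=Y.
\]
\end{theorem}

\begin{proof}
Define $\GC_t(\mu,\phi)$ with the drift $v(t,\cdot,(\mu,\varphi))$, and $\Lambda_l(\phi)$ with the drift $v(lh,\cdot,\zeta_l)$. Lemma \ref{lemstab} remains valid, because the new nonlinearity is weakly continuous and Lipschitz in total variation. Estimate \eqref{one}, the first part of Lemma \ref{lemrepl} and Lemma \ref{lemvolt} use only the boundedness of $v$.

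For $\psi\in C(M)$ the variable $m^{-1}\sum_i(\xi^i_l-\pi^i_l)\psi(X^i_{l-d})$ has second moment at most $C/m$. Together with \eqref{one} this gives
\[
h\sum_l\E|(\mu_l-\ga_l,\psi)|\to0,\qquad h\sum_l\E|\zeta_l-(\ga_l,\varphi)|\to0 .
\]
Using a finite net, we may insert in the first expectation the supremum over the compact family $\psi=v(t,\cdot,z)\cdot\nabla\phi$, $t\le T$, $|z|\le\lambda$. The variables $\zeta_l$, $(\mu_l,1)$ and $(\ga_l,1)$ are bounded in mean square, so the event $|\zeta_l|>\lambda$ contributes $O(1/\lambda)$. It follows that
\[
h\sum_l\E|\Lambda_l(\phi)-\GC_{lh}(\ga_l,\phi)|\to0 .
\]
With this relation the proofs of Theorems \ref{thpred} and \ref{thmain} apply without further change.
\end{proof}

\section{Fractional forward-backward systems}\label{secFB}

We now specify the data in \eqref{FB}.

\medskip
Conditions (AG):

(i) $K$ is Lipschitz, $Y\in\PC(M)$, $Z\in C^1(M)$ and $c\in C(M\times M)$. Either $\ka=0$, or $\be\le1/2$ and $0<\ka<\infty$.

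(ii) The set of controls $\mathcal A$ is a compact metric space. The drift $b(x,\al)\in T_xM$ and the running reward $J(x,\al)$ are continuous. The maximum in
\[
H(x,p)=\max_{\al\in\mathcal A}\,[b(x,\al)\cdot p+J(x,\al)]
\]
is attained at a point $\hat\al(x,p)$ that depends continuously on $(x,p)$.
\medskip

A solution of \eqref{FB} is a pair $(g,f)$ with $f\in C([0,T],C^1(M))$ such that $g$ solves \eqref{main} with
\begin{equation}\label{vopt}
v(t,x)=b\big(x,\hat\al(x,\nabla f(t,x))\big),
\end{equation}
and $f$ satisfies the mild equation
\begin{equation}\label{HJBmild}
f(t)=E_\be((T-t)^\be\De)Z+\int_t^TP_{s-t}\Psi(s)\,ds,
\end{equation}
\[
\Psi(t,x)=H(x,\nabla f(t,x))+\int_MR_\ka\big(K\cdot\nabla f(t)+c\big)(x,y)\,g(t,dy).
\]

Systems of this type are solved in \cite{KT21} for small $T$, with uniqueness. For the game we need only existence, and this holds for all $T$ by the usual fixed point argument of mean-field game theory \cite{LL}.

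\begin{theorem}\label{thexist}
Under conditions (AG), system \eqref{FB} has a solution for any $T>0$.
\end{theorem}

\begin{proof}
Fix $g\in C([0,T],\PC(M))$. The map $f(t)\mapsto\Psi(t)$ is Lipschitz from $C^1(M)$ to $C(M)$, with the constant $\|b\|+\|K\|$. By \eqref{smooth}, the right side of \eqref{HJBmild} is a contraction in the norm $\sup_te^{-\lambda(T-t)}\|f(t)\|_{C^1}$ for a large $\lambda$ independent of $g$. For a fixed $f$, the function $\Psi$ depends continuously on $g$ in the sup-norm. Hence the unique fixed point $f$ depends continuously on $g$, and so does the drift \eqref{vopt}.

Let $\tilde g$ be the solution of \eqref{main} with this drift. It exists by Remark \ref{remexist}, and it depends continuously on $v$ by Lemma \ref{lemstab}(ii). Moreover,
\[
|(\tilde g(t)-\tilde g(s),\phi)|\le C_0\|\phi\|_{C^2}|t-s|^\be
\]
with $C_0$ independent of $g$. The curves in $\PC(M)$ with this property form a convex compact subset of the Banach space $C([0,T],C^2(M)^*)$. By Schauder's theorem the map $g\mapsto\tilde g$ has a fixed point.
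\end{proof}

\section{Games with aged clocks}\label{secgame}

Consider players $0,1,\dots,N$, with clocks and initial positions as in Section \ref{secmodel} and with the parameters \eqref{param}. While awake, player $i$ chooses a control $\al^i\in\mathcal A$ and has the drift
\[
b(X^i,\al^i)+\frac1m\sum_{j\ne i}\xi^j_kK(X^i,X^j).
\]
A strategy may depend measurably on the past trajectories of all players and on all clocks up to and including the current tick. The payoff of player $i$ is
\[
\Pi^i=Z(X^i_n)+\sum_{k=0}^{n-1}\xi^i_k\int_0^\tau\Big[J(X^i_k(s),\al^i_k(s))+\frac1m\sum_{j\ne i}\xi^j_k\,c(X^i_k(s),X^j_k(s))\Big]ds .
\]

By \eqref{wake} a given player is unlikely to wake up, so the unconditional gain from any deviation is trivially small. We therefore use a stronger notion. A profile of strategies is an \emph{$\ep$-Nash equilibrium} if no player $i$ can increase $\E[\Pi^i\mid L^i\ge1]$ by more than $\ep$ through a unilateral deviation.

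The next result is the analogue for \eqref{FB} of the approximate equilibrium property of classical mean-field games \cite{HMC}.

\begin{theorem}\label{thgame}
Let \eqref{tail}, (A)(ii) and (AG) hold with the same $\ka<\infty$, and let $(g,f)$ be any solution of \eqref{FB}. Then the feedback strategies
\begin{equation}\label{feedback}
\al^i_k(s)=\hat\al\big(X^i_k(s),\nabla f(kh,X^i_k(s))\big)
\end{equation}
form an $\ep_N$-Nash equilibrium with $\ep_N\to0$.
\end{theorem}

\begin{proof}
By symmetry we may let players $1,\dots,N$ use \eqref{feedback} and player $0$ use an arbitrary strategy. We omit the index $0$. All estimates below are uniform in the strategy of this player. Lemma \ref{lempair} applies to the $N+1$ players with $e=0$, since its proof uses only an upper bound on their number. Note that $N\tau/\nu=h/u_A$.

\emph{Step 1: the field felt by the deviating player.} We claim that, for continuous $F$,
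\begin{multline}\label{tagged}
\frac N\nu\,\E\sum_l\xi_l\int_0^\tau\Big[\frac1m\sum_{j\ge1}\xi^j_lF_l(X_l(s),X^j_l(s))\\
-\big(g(lh),R_\ka F_l(X_l(s),\cdot)\big)\Big]ds\to0 .
\end{multline}
Let $\ga_l$ be the predicted measure of players $1,\dots,N$. The ticks $l<d$ contribute $O(\de)$. We apply \eqref{two} to the pairs $(0,j)$ in the first term, and \eqref{one} in the second. The left side of \eqref{tagged} becomes
\begin{equation}\label{tagged2}
h\sum_{l\ge d}\frac{u_{A+l}}{u_A}\,\E\big[\big(\ga_l-g(lh),R_\ka F_l(X_{l-d},\cdot)\big)\ \big|\ \xi_l=1\big]+o(1).
\end{equation}

Condition on the whole clock of player $0$. Then players $1,\dots,N$ form the system of Section \ref{secmodel}, with the drift \eqref{vopt} and the external forces $e^i_k=m^{-1}\xi_kK(X^i,X)$. Condition (A)(iii) holds on the event
\[
B=\{\|K\|hL/m\le\nu^{-1/2}\}.
\]
Theorem \ref{thpred} holds for every sequence of admissible forces, and hence uniformly over them. The functions $R_\ka F(t,x,\cdot)$ form a compact family. So the contribution of $B$ to \eqref{tagged2} tends to zero.

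By \eqref{palm}, $\E[hL/m\mid\xi_l=1]\le ChU(n)/m\le C/\nu$. So the complement of $B$ has conditional probability at most $C\nu^{-1/2}$. The mass of $\ga_l$ is independent of the clock of player $0$ and has bounded mean. This proves \eqref{tagged}.

\emph{Step 2: a discrete verification identity.} Fix $\ep>0$ and put $\Theta=\De S_\ep f+S_\ep\Psi$. This function belongs to $C([0,T],C^2(M))$. Expanding \eqref{HJBmild} in eigenfunctions, we find that
\[
S_\ep f(t)=S_\ep Z+\int_t^T\frac{(s-t)^{\be-1}}{\Ga(\be)}\,\Theta(s)\,ds .
\]
Define
\[
\tilde f_l=S_\ep Z+\tau\sum_{l<k<n}u_{k-l}\Theta(kh).
\]
By \eqref{SRT}, $\max_l\|\tilde f_l-S_\ep f(lh)\|_{C^2}\to0$.

Write $S_\ep Z(X_n)$ and $\Theta(kh,X_k)$ as their values at $X_0$ plus the increments over the earlier ticks $l$. The increment over tick $l$ vanishes unless $\xi_l=1$, and in that case $\E[\xi_k\mid\FC_{l+1}]=u_{k-l}$. Hence
\begin{equation}\label{verif}
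\E\Big[S_\ep Z(X_n)+\tau\sum_k\xi_k\Theta(kh,X_k)\Big]=C_{N,\ep}+\sum_l\E\big[\tilde f_l(X_{l+1})-\tilde f_l(X_l)\big],
\end{equation}
where $C_{N,\ep}=\E[S_\ep Z(X_0)+\tau\sum_k\xi_k\Theta(kh,X_0)]$ does not depend on the strategy.

\emph{Step 3: comparison of the payoffs.} It\^o's formula in \eqref{verif} gives
\begin{multline*}
\E\Pi=C_{N,\ep}+\E(Z-S_\ep Z)(X_n)+\E\sum_l\xi_l\int_0^\tau\Big[\De\tilde f_l-\Theta(lh,X_l)\\
+b\cdot\nabla\tilde f_l+J+\frac1m\sum_{j\ge1}\xi^j_l\,(K\cdot\nabla\tilde f_l+c)(X_l(s),X^j_l(s))\Big]ds,
\end{multline*}
where the omitted arguments are $X_l(s)$ and $\al_l(s)$. Put
\[
\omega(\ep)=\sup_t\big(\|S_\ep f(t)-f(t)\|_{C^1}+\|S_\ep\Psi(t)-\Psi(t)\|\big).
\]
By strong continuity, $\omega(\ep)\to0$ as $\ep\to0$.

Both $\tau\E\sum_l\xi_l$ and $\tau\E\sum_l\xi_l\,m^{-1}\sum_{j\ge1}\xi^j_l$ are $O(\nu/N)$. So each of the following replacements costs at most $(C\omega(\ep)+o(1))\nu/N$. By \eqref{wake}, we replace $X_n$ by $X_0$ in the second term. By \eqref{one}, we replace $\De\tilde f_l-\Theta(lh,X_l)$ by $-\Psi(lh,X_l(s))$. We replace $\nabla\tilde f_l$ by $\nabla f(lh)$. Finally, by \eqref{tagged} with $F=K\cdot\nabla f+c$, we cancel the sum over $j$ against the integral term of $\Psi$. The result is
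\begin{multline*}
\Big|\E\Pi-C'_{N,\ep}-\E\sum_l\xi_l\int_0^\tau\big[b\cdot\nabla f(lh)+J-H(\cdot,\nabla f(lh))\big]ds\Big|\\
\le\big(C\omega(\ep)+o(1)\big)\frac\nu N,
\end{multline*}
where $C'_{N,\ep}$ does not depend on the strategy and $C$ does not depend on $\ep$.

The integrand is non-positive for any strategy, and it vanishes for the strategy \eqref{feedback}. So a deviation increases $\E\Pi$ by at most $2(C\omega(\ep)+o(1))\nu/N$. On the event $L=0$ the payoff equals $Z(X_0)$ whatever the strategy. Dividing by $\P(L\ge1)\asymp\nu/N$, we see that the gain in $\E[\Pi\mid L\ge1]$ is at most $C\omega(\ep)+o(1)$. It remains to let $N\to\infty$ and then $\ep\to0$.
\end{proof}

\end{document}
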